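\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Convergence of HoldOut SGD: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{HoldOut SGD}, due to Azulay, Raz, Globerson, Koren and Afek, is a
federated learning algorithm in which a random committee votes on proposed
gradients. Its convergence theorem asserts an error of order
$1/\sqrt{m_c}+(\log T)/T$ after $T$ epochs with holdout samples of size $m_c$,
for every Byzantine fraction $f<1/2$. We show that the theorem is false as
stated, already for a quadratic loss in one dimension, and we give short proofs
of two corrections. The first keeps the asserted bound, group sizes and
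learning rate, for every $f<1/2$ and every mini-batch size, and replaces the
vote count by a median of holdout scores. The second keeps the original voting
rule and adds two terms to the bound, neither of which can be deleted. Both
follow from one Taylor estimate and one telescoping sum. Our constants depend
on $f$, and we show that this is unavoidable.
\end{abstract}

\section{Introduction}

In federated learning, a server trains a model from gradients computed by
workers on their private data. Some of the workers may be Byzantine, so the
server has to decide which gradients to use. Rules such as Krum \cite{krum} and
the trimmed mean \cite{yin} base this decision on the positions of the
gradients in parameter space. \textit{HoldOut SGD} \cite{holdout} instead lets
a random committee test each gradient on its own data and vote.

The main theorem of Azulay et al.\ \cite[Theorem~1]{holdout} concerns
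$\beta$-smooth, $G$-Lipschitz losses whose average $L$ is $\alpha$-strongly
convex. Suppose that a fraction $f<\frac12$ of the workers is Byzantine, and
that the numbers of proposers and voters in each epoch satisfy
\begin{equation}\label{eq:size}
N_p,\,N_c\ \ge\ \frac{2(1+2f)}{(1-2f)^2}\,\ln\frac{2T}{\delta}.
\end{equation}
The theorem asserts that, with probability greater than $1-\delta$,
\begin{equation}\label{eq:claim}
\E[L(w_T)]-L(w^*)
=O\!\left(\frac{G^2}{\alpha\sqrt{m_c}}
+\frac{\beta G^2}{\alpha^2}\frac{\log T}{T}\right).
\end{equation}

\textbf{We do not prove this statement verbatim, because it is false.} With
$f=\frac13$, Byzantine workers who send only bounded gradients can keep the
error above a positive constant while $T$, $m_c$, $N_p$ and $N_c$ all tend to
infinity. The gap is in Proposition~1 of \cite{holdout}. Its proof takes every
approved proposal to be at least as good as some honest proposal, which fails
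when more than $fN_p$ proposers are Byzantine. It then treats that honest
proposal as unbiased, although it was singled out by looking at the data.

We avoid both steps by comparing the accepted proposals with the
\emph{average} honest proposal, before any expectation is taken. This gives
two results (Theorem~\ref{thm:main}).
\begin{itemize}
\item[(a)] If the server accepts the proposals with the best median holdout
score, then \eqref{eq:size} implies \eqref{eq:claim} for every $f<\frac12$ and
every mini-batch size $B$. The analysis of the vote is a single chain of three
inequalities.
\item[(b)] With the original voting rule, \eqref{eq:claim} holds once
$m_c^{-1/2}$ is replaced by $m_c^{-1/2}+B^{-1/2}+N_p^{-1/2}$. In particular,
it holds as written when $B,N_p\ge m_c$.
\end{itemize}

\noindent{\bf Paper Organization:}
Section~\ref{sec:background} describes the setting and earlier work, and
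Section~\ref{sec:algorithm} the two consensus rules. Section~\ref{sec:theory}
contains the complete convergence proof. Section~\ref{sec:attacks}, which that
proof does not use, gives the counterexamples. Section~\ref{sec:conclusion}
concludes.

\section{Background}\label{sec:background}

\subsection{Distributed Learning with SGD}
There are $n$ workers, of which a fixed set of $fn$ are Byzantine. The goal is
to minimize $L(w)=\E_X[L(X;w)]$, where $X$ is a random training example. In
epoch $t$ the server forms a vector $v_t$ from the workers' messages and sets
$w_{t+1}=w_t-\eta_tv_t$. As in \cite{holdout}, we take $\eta_t=1/(2\alpha t)$.
Byzantine workers may collude and may see all samples drawn so far, including
those of the current epoch.

\subsection{Existing Rules and Analyses}
Zeno \cite{zeno} ranks gradients by an estimate of the loss decrease computed
at a trusted server, and controls the accepted gradients by comparing them with
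honest ones. Scoring an update by the median of a committee's validation
results is due to Li et al.\ \cite{bflc}, who give no convergence bound. The
rule in Section~\ref{sec:median} combines these two ideas. Che et al.\
\cite{cmfl} analyze a committee that scores gradients by Euclidean distance.
Allouah et al.\ \cite{subsampling} study how sampling workers raises the
effective Byzantine fraction, the effect behind our first two attacks.

Judging a rule by its inner product with the true gradient follows
\cite{krum,holdout}. Trapping a median with a majority of accurate estimates is
the familiar median-of-means argument, and our final recursion is the standard
one under the Polyak--\L{}ojasiewicz inequality \cite{pl}. We know of no
earlier correction or second proof of the theorem of \cite{holdout}.

\section{HoldOut SGD}\label{sec:algorithm}

\subsection{The Algorithm}
In each epoch the server draws, uniformly and independently, a set $P_t$ of
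$N_p$ proposers and a committee $C_t$ of $N_c$ voters. We refer to both as
\emph{groups}. Each proposer $j$ sends a vector $g_j$. For an honest proposer
this is the gradient at $w_t$ of the mean loss on $B$ samples. Each honest
voter $c$ forms the mean loss $L_c$ on $m_c$ samples and computes the scores
\[
s_c(j)=\frac{L_c(w_t)-L_c(w_t-\eta_tg_j)}{\eta_t},\qquad j\in P_t .
\]
A consensus rule accepts some proposals, and $v_t$ is their average. Ties are
broken by worker index, and a missing or malformed message is replaced by a
default one.

\subsection{The Union-Consensus}
This is the rule of \cite{holdout}. Each voter submits a ballot listing exactly
$k=(1-f)N_p$ proposals, where $k$ is taken to be an integer. An honest voter
lists those with the highest scores. The accepted set $UC_t$ consists of the
proposals that appear on at least $(1-f)N_c$ ballots. It is nonempty, since
this threshold is the average number of votes per proposal.

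\subsection{The Median-Consensus}\label{sec:median}
Each voter submits its scores in place of a ballot. The server computes the
median $s(j)$ of the scores reported for each proposal $j$, and accepts the
$\lceil N_p/2\rceil$ proposals with the highest medians. The workers evaluate
exactly the same losses and gradients as before.

\section{HoldOut SGD: Theoretical Claims}\label{sec:theory}

\subsection{Assumptions}
We assume that on a convex set $W$, containing $w_1$ and the minimizer $w^*$,
each $L(X;\cdot)$ has a $\beta$-Lipschitz gradient of norm at most $G$, and
that $L$ is $\alpha$-strongly convex. Hence for $w,w'\in W$, and for $F=L$ or
$F=L_c$,
\begin{align}
|F(w')-F(w)-\nabla F(w)\cdot(w'-w)|&\le\tfrac{\beta}{2}\|w'-w\|^2,
\label{eq:smooth}\\
\|\nabla L(w)\|^2&\ge2\alpha\,(L(w)-L(w^*)).\label{eq:pl}
\end{align}
We also make explicit two conventions on which the proof in \cite{holdout}
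relies.

\emph{Sampling.} Honest samples are fresh independent copies of $X$. Thus,
given $w_t$ and all the groups, an honest gradient on $m$ samples has mean
$\nabla L(w_t)$ and mean squared error at most $G^2/m$.

\emph{Admissibility.} Strong convexity and bounded gradients are incompatible
on all of $\mathbb{R}^d$, so the hypotheses only have content on a bounded $W$.
Call $g_j$ \emph{admissible} if $\|g_j\|\le G$ and $w_t-\eta_tg_j\in W$. The
proof in \cite{holdout} treats every proposal as admissible. We require this
only of honest proposals, and let the server replace an inadmissible one by
$0$. Then $\|v_t\|\le G$ and $w_t\in W$ throughout.

\subsection{Notations}
Write $\gamma=1-2f$ and $\nabla_t=\nabla L(w_t)$. Consider an epoch whose
committee has an honest majority. The \emph{error} of an honest voter is
$e_c=\|\nabla L_c(w_t)-\nabla_t\|$. Call the $M=\lfloor N_c/2\rfloor+1$ honest
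voters of smallest error \emph{reliable}, let $\varepsilon_t$ be the largest
error among them, and put
\[
r_t=2G\varepsilon_t+\beta G^2\eta_t .
\]
By \eqref{eq:smooth}, for every reliable voter $c$ and every proposal $j$,
\begin{equation}\label{eq:key}
|s_c(j)-\nabla_t\cdot g_j|
\le|s_c(j)-\nabla L_c(w_t)\cdot g_j|+Ge_c\le r_t/2 .
\end{equation}

\subsection{Byzantine Gradient Tolerance}
We bound $\nabla_t\cdot v_t$ from below for each rule. The bounds hold for
every outcome of the sampling, so it does not matter how the accepted set
depends on the data.

\begin{proposition}\label{prop:median}
Suppose that $P_t$ and $C_t$ have honest majorities, and let $\bar g_t$ be the
average of the honest proposals. Then the Median-Consensus satisfies
$\nabla_t\cdot v_t\ge\nabla_t\cdot\bar g_t-r_t$.
\end{proposition}

\begin{proof}
The reliable voters form a majority, so \eqref{eq:key} also holds for the
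median $s(j)$. The accepted proposals have the highest medians, and there are
no more of them than there are honest proposals. Therefore
\[
\nabla_t\cdot v_t
\ \ge\ \operatorname*{avg}_{j\text{ accepted}}s(j)-\frac{r_t}{2}
\ \ge\ \operatorname*{avg}_{j\text{ honest}}s(j)-\frac{r_t}{2}
\ \ge\ \nabla_t\cdot\bar g_t-r_t.\qedhere
\]
\end{proof}

The next proposition is needed only for the original rule. Define the
\emph{shortfall} of proposal $j$ as
$x_j=\max\{0,\|\nabla_t\|^2-\nabla_t\cdot g_j\}$, and write
$x(S)=\sum_{j\in S}x_j$.

\begin{proposition}\label{prop:union}
Suppose that $C_t$ has an honest majority, and let $A$ be any set of $k$
proposals. Then the Union-Consensus satisfies
\[
\nabla_t\cdot v_t\ \ge\ \|\nabla_t\|^2
-\frac{4}{\gamma^2}\left(\frac{x(A)}{N_p}+r_t\right).
\]
\end{proposition}

\begin{proof}
Write $U=UC_t$, $r=r_t$ and $a=x(U)/|U|$, so that
$\nabla_t\cdot v_t\ge\|\nabla_t\|^2-a$. Let $D$ be the set of members of $A$
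that some reliable voter omits. By \eqref{eq:key}, if a reliable voter lists
$j$ and omits $i$, then $x_j\le x_i+r$. We make three observations.

(1) $|U|a\le(x(A)+N_pr)/\gamma$. For a reliable ballot $V$, pairing
$V\setminus A$ with $A\setminus V$ gives $x(V)\le x(A)+N_pr$. A member of $U$
is omitted by at most $fN_c\le2fM$ voters, so it is on at least $\gamma M$ of
the $M$ reliable ballots. Sum over these ballots.

(2) $|D|a\le x(A)+2r|D|$. It suffices to show $x_j\le x_i+2r$ for $j\in U$ and
$i\in D$. Take reliable ballots $V\ni j$ and $V'\not\ni i$. If $j\in V'$ we are
done. Otherwise there is some $l\in V'\setminus V$, and
$x_j\le x_l+r\le x_i+2r$.

(3) $|U|+|D|\ge k-N_p/2=\gamma N_p/2$. A member of $A\setminus(U\cup D)$ is
omitted by more than $fN_c$ voters, none of them reliable. The voters who are
not reliable make at most $(N_c/2)fN_p$ omissions in all, so there are at most
$N_p/2$ such members.

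Adding (1) and (2) and dividing by $|U|+|D|$, we get from (3) that
\[
a\le\frac{2\,(2x(A)+N_pr)}{\gamma^2N_p}+2r
\le\frac{4}{\gamma^2}\left(\frac{x(A)}{N_p}+r\right).\qedhere
\]
\end{proof}

\subsection{Honest Majority}
Call a group \emph{safe} if at least a fraction $\frac12+\frac{\gamma}{16}$ of
it is honest. This margin is what keeps $r_t$ small, and the sizes in
\eqref{eq:size} already provide it. We use Hoeffding's inequality
\cite[Theorem~1 and Section~6]{hoeffding}: if $0<f<\frac12$ and $0<u<1-f$, the
number $q$ of Byzantine workers among $N$ drawn without replacement satisfies
\[
\Pr[q\ge(f+u)N]\le e^{-Nu^2\phi},\qquad
\phi=\frac{1}{1-2f}\ln\frac{1-f}{f}.
\]

\begin{lemma}\label{lem:majority}
Under \eqref{eq:size}, all $2T$ groups are safe with probability greater than
$1-\delta$. Conditionally on any choice of groups in which $C_t$ is safe,
\[
\E[r_t]\le\frac{6G^2}{\sqrt{\gamma m_c}}+\beta G^2\eta_t .
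\]
\end{lemma}

\begin{proof}
The first claim is trivial for $f=0$. Otherwise take $u=7\gamma/16$, so that
$f+u=\frac12-\frac{\gamma}{16}$. We have
$\phi=\frac1\gamma\ln\frac{1+\gamma}{1-\gamma}\ge2(1+\gamma^2/3)$, and
$(2-\gamma)(1+\gamma^2/3)$ decreases to $\frac43$ on $[0,1]$. So
\eqref{eq:size} gives
\[
Nu^2\phi\ge\tfrac{49}{64}(2-\gamma)(1+\gamma^2/3)\ln(2T/\delta)>\ln(2T/\delta),
\]
and a union bound applies.

Now let $C_t$ be safe, with $h$ honest members. At least
$h-M+1\ge h-N_c/2\ge\gamma h/9$ of them have error at least $\varepsilon_t$.
Hence $(\gamma h/9)\,\E[\varepsilon_t^2]\le\sum_c\E[e_c^2]\le hG^2/m_c$, and so
$\E[\varepsilon_t]\le3G/\sqrt{\gamma m_c}$.
\end{proof}

\subsection{Convergence Analysis}
In each part of the theorem, the probability refers to the draws named there,
and the expectation to all remaining randomness.

\begin{theorem}\label{thm:main}
Let $f<\frac12$, $0<\delta<1$ and $T\ge2$, and let $N_p,N_c$ satisfy
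\eqref{eq:size}.
\begin{itemize}
\item[(a)] For the Median-Consensus, with probability greater than $1-\delta$
over the proposer sets and committees,
\[
\E[L(w_T)]-L(w^*)\le\frac{3G^2}{\alpha\sqrt{\gamma m_c}}
+\frac{3\beta G^2}{8\alpha^2}\,\frac{1+\ln T}{T-1}.
\]
\item[(b)] For the Union-Consensus, with probability greater than $1-\delta$
over the committees,
\[
\E[L(w_T)]-L(w^*)\le\frac{2G^2}{\alpha\gamma^2}
\left(\frac{6}{\sqrt{\gamma m_c}}+\frac1{\sqrt B}+\frac1{\sqrt{N_p}}\right)
+\frac{9\beta G^2}{8\alpha^2\gamma^2}\,\frac{1+\ln T}{T-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix the named groups. By Lemma~\ref{lem:majority} we may assume that they are
safe. We first show that
\begin{equation}\label{eq:tolerance}
\E[\nabla_t\cdot v_t]\ge\E\|\nabla_t\|^2-\rho G^2-\kappa\beta G^2\eta_t
\end{equation}
for suitable $\rho$ and $\kappa$.

(a) Given $w_t$, the mean of $\bar g_t$ is $\nabla_t$. So
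Proposition~\ref{prop:median} and Lemma~\ref{lem:majority} give
\eqref{eq:tolerance} with $\kappa=1$ and $\rho=6/\sqrt{\gamma m_c}$.

(b) Choose $A$, from $P_t$ alone, to contain as many honest proposers as
possible. Each honest member has
$\E[x_j]\le G\,\E\|g_j-\nabla_t\|\le G^2/\sqrt B$. If $P_t$ has $q$ Byzantine
members, then $A$ has $\max\{0,q-fN_p\}$, each with $x_j\le2G^2$. Since $q$ has
mean $fN_p$ and variance at most $N_p/4$, we get
$\E[x(A)]/N_p\le G^2(B^{-1/2}+N_p^{-1/2})$. So Proposition~\ref{prop:union} and
Lemma~\ref{lem:majority} give \eqref{eq:tolerance} with $\kappa=4/\gamma^2$ and
$\rho=\kappa\,(6/\sqrt{\gamma m_c}+B^{-1/2}+N_p^{-1/2})$.

Now let $\Delta_t=\E[L(w_t)]-L(w^*)$. By \eqref{eq:smooth},
$L(w_{t+1})\le L(w_t)-\eta_t\nabla_t\cdot v_t+\frac12\beta G^2\eta_t^2$. Take
expectations, apply \eqref{eq:tolerance} and \eqref{eq:pl}, and multiply by
$t=1/(2\alpha\eta_t)$:
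\[
t\Delta_{t+1}\le(t-1)\Delta_t+\frac{\rho G^2}{2\alpha}
+\frac{(2\kappa+1)\beta G^2}{8\alpha^2\,t}.
\]
Sum over $t=1,\dots,T-1$ and divide by $T-1$.
\end{proof}

\noindent\textbf{Observations on Theorem~\ref{thm:main}:}
(i)~The whole proof of the bound \eqref{eq:claim} in part (a) consists of
\eqref{eq:key}, Proposition~\ref{prop:median}, Lemma~\ref{lem:majority} and the
last paragraph above. Unlike the argument in \cite{holdout}, it needs no
descent estimate for individual votes, no Jensen step to recombine them, and no
unrolled product.
(ii)~Convexity enters only through \eqref{eq:pl}. The holdout losses $L_c$ need
not be convex.

\section{Attacks}\label{sec:attacks}

We now show that the corrections are needed. Throughout, $W=[0,1]$, $w_1=0$ and
\[
L(X;w)=\tfrac12(w-X)^2,\qquad X\in\{0,1\},\qquad\Pr[X=1]=p .
\]
Thus $\alpha=\beta=G=1$, $\eta_t=1/(2t)$, and the error $L(w)-L(w^*)$ equals
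$\frac12(w-p)^2$. Every proposal will have the form $g_j=w_t-y_j$ with a
\emph{label} $y_j\in[0,1]$. All proposals are therefore admissible, and the
Union-Consensus runs exactly as in \cite{holdout}. If $Y_t$ is the average
accepted label, then
\begin{equation}\label{eq:dynamics}
w_{t+1}=(1-\eta_t)w_t+\eta_tY_t .
\end{equation}

In the first two attacks $f=\frac13$, $N_p=N_c=N$ is a multiple of $3$, and
$n=N+3$. Condition \eqref{eq:size} reads $N\ge30\ln(2T/\delta)$. Call a group
\emph{overloaded} if it has more than $N/3$ Byzantine members. This happens
when the three workers left out are honest, so it has probability at least
$\frac46\cdot\frac35\cdot\frac24=\frac15$. We use nothing else about $n$. (By
the normal approximation, the same bound holds whenever $N$ and $n-N$ are both
large, which includes the usual regime $n\gg N$.)

Both attacks succeed with probability tending to $1$. For fixed $\delta$,
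conditioning on an event of probability greater than $1-\delta$ therefore
cannot rescue \eqref{eq:claim}, even with a constant that depends on $f$,
$\delta$ and $B$.

\subsection{An Attack through the Committee}
An overloaded committee gives the Byzantine voters a veto, which they can use
to bias the honest gradients.

\begin{proposition}\label{prop:veto}
Let $p=\frac16$ and $B=1$. For all $N$ and $m_c$, there is an attack on the
Union-Consensus under which the error of $w_T$ is at least $1/28800$ with
probability at least $1-14400/\sqrt T$.
\end{proposition}

Taking $m_c=T\to\infty$ refutes \eqref{eq:claim}. Since $N$ may be arbitrarily
large, the term in $B$ cannot be deleted from Theorem~\ref{thm:main}(b).

\begin{proof}
Byzantine proposers use label $0$. Byzantine voters rank label $0$ above label
$1$ and break ties by index. Let $K$ be the number of proposals with label $1$
in epoch $t$.

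All voters order the label-$0$ proposals in the same way, and each omits only
$N/3$ proposals. So at least $2N/3-K$ label-$0$ proposals are accepted
unanimously, which gives $Y_t\le3K/(2N)$. If $C_t$ is overloaded and
$K\le N/3$, then more than $N/3$ voters omit every label-$1$ proposal, so
$Y_t=0$. Put $Z_t=0$ in this case and $Z_t=3K/(2N)$ otherwise. Then
$Y_t\le Z_t$, and the $Z_t$ are i.i.d.\ with values in $[0,\frac32]$.

Given $P_t$, the count $K$ is binomial with success probability $\frac16$ and
one trial per honest proposer. Thus $\E[K]=N/9$ and
$\E[K(K-1)]\le\frac N6\E[K]$, whence
\[
\E\big[K\,\mathbf 1_{K>N/3}\big]\le\frac{\E[K(K-1)]}{N/3}\le\frac12\E[K].
\]
Since $C_t$ is independent of $K$, we obtain
$\E[Z_t]\le\frac16\left(1-\frac15\cdot\frac12\right)=p-\frac1{60}$.

By \eqref{eq:dynamics}, $w_T\le\sum_{t<T}\lambda_tZ_t$, where
$\sum_t\lambda_t\le1$ and
\[
\lambda_t=\eta_t\prod_{s=t+1}^{T-1}(1-\eta_s)
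\le\frac1{2t}\sqrt{\frac{t+1}{T}}\le\frac1{\sqrt T}.
\]
The sum has mean at most $p-\frac1{60}$ and variance at most $1/\sqrt T$. By
Chebyshev's inequality, $w_T\le p-\frac1{120}$ with the stated probability.
\end{proof}

\subsection{An Attack through the Proposers}
An overloaded proposer set forces honest voters to list Byzantine proposals.
This attack has no sampling noise, so it is unaffected by how the data are
divided or sampled. It also works for any way of breaking ties.

\begin{proposition}\label{prop:overload}
Let $p=0$. For all $N$, $B$ and $m_c$, there is an attack on the
Union-Consensus under which the error of $w_T$ is at least $1/(512N^2)$ with
probability at least $1-225/(T-1)$.
\end{proposition}

Take the least $N$ allowed by \eqref{eq:size} and $B=m_c=T^2$. The error is
then $\Omega(1/\log^2T)$, whereas \eqref{eq:claim} asserts $O((\log T)/T)$. So
the term in $N_p$ cannot be deleted either.

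\begin{proof}
Byzantine proposers use distinct labels in $[\frac12,1]$, and Byzantine voters
vote honestly. Honest labels are $0$, and every voter strictly prefers smaller
labels. If $P_t$ is overloaded, then all ballots are equal and contain a
Byzantine proposal, so $Y_t\ge\frac12\big/\frac{2N}{3}=\frac{3}{4N}$. By
Chebyshev's inequality, with the stated probability this occurs in at least a
sixth of the first $T-1$ epochs. By \eqref{eq:dynamics},
$tw_{t+1}\ge(t-1)w_t+Y_t/2$, and summing gives $w_T\ge1/(16N)$.
\end{proof}

\subsection{Dependence on the Byzantine Fraction}
The constants computed in \cite{holdout} do not involve $f$. No consensus rule
can achieve this. The proof is the standard two-point argument for Huber's
contamination model (see \cite{cgr,yin}).

\begin{proposition}\label{prop:f}
For every $m$ there is an $f<\frac12$ with the following property. Let
$B=m_c=m$, and take any $T,N_p,N_c$ and any consensus rule. If $n$ is large
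enough, then for some $p\in\{\frac13,\frac23\}$ and some attack, the error of
$w_T$ is at least $1/72$ with probability at least $\frac13$.
\end{proposition}

With $\delta=\frac14$, the expected error on any event of probability greater
than $1-\delta$ is thus at least $1/864$, however large $m$ and $T$ are.

\begin{proof}
Let $\mu_p$ be the law of a batch in $\{0,1\}^m$, and let
$\mu=\max\{\mu_{1/3},\mu_{2/3}\}$ pointwise. The total mass of $\mu$ is less
than $2$. So there are a rational $f\in(0,\frac12)$ and a probability
distribution $\nu$ with $\nu\ge(1-f)\mu$. Place the Byzantine workers at
random, and let them follow the protocol on batches drawn from
$(\nu-(1-f)\mu_p)/f$.

As $n\to\infty$, the probability that some worker is drawn twice tends to $0$,
and the drawn workers become independently Byzantine with probability $f$. The
batches thus become i.i.d.\ with law $\nu$ and independent of the workers'
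identities, for both values of $p$. Hence the total variation distance between
the two laws of $w_T$ tends to $0$. For large $n$, either
$\Pr[w_T\ge\frac12]\ge\frac13$ when $p=\frac13$, or
$\Pr[w_T\le\frac12]\ge\frac13$ when $p=\frac23$. Finally, fix a placement that
does at least as well as the random one.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The rate announced in \cite{holdout} does not hold for the algorithm as
specified there. For each fixed $f<\frac12$ it does hold if $B,N_p\ge m_c$, and
it holds without these conditions if the server takes medians of the holdout
scores. Our attacks show that some dependence on $B$ and $N_p$ is necessary for
the original rule, and some dependence on $f$ for every rule. We do not claim
that the exponents of $B$, $N_p$ or $1-2f$ in Theorem~\ref{thm:main} are
optimal.

\end{document}
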